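\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the limit theorem for volatility model checks under microstructure noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the process that Vetter and Dette introduced to test a parametric volatility model from noisy high frequency data. A short proof of its stable convergence to a conditionally Gaussian process is given. The proof rests on one maximal inequality and on a first order expansion inside a single pre-averaging window. It uses neither big and small blocks nor a martingale central limit theorem, and it requires no path regularity of the drift or the volatility. The description of the limit in the original statement is corrected.

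\medskip\noindent
\emph{Keywords:} goodness-of-fit test; independent increments; microstructure noise; pre-averaging; stable convergence
\end{abstract}

\section{Introduction}

Option prices and hedging strategies depend on the model chosen for the volatility, and several methods exist for checking such a model against data (see, e.g., A\"it-Sahalia \cite{ait} or Dette and Podolskij \cite{dp}). At high frequencies the observed prices carry microstructure noise, which invalidates tests built from squared increments. Vetter and Dette \cite{vd} overcame this problem by the pre-averaging method of Podolskij and Vetter \cite{pv} and Jacod \emph{et al.} \cite{jlmpv}. Their main result, Theorem~1 in \cite{vd}, is a functional limit theorem with rate $n^{-1/4}$ for the resulting test process.

Pre-averaged statistics are sums over overlapping windows, and there are two established ways of handling the overlap. The proof in \cite{vd} follows \cite{jlmpv}. It groups the windows into big and small blocks, splits each squared average into six terms, takes a double limit, and applies Jacod's stable limit theorem (Theorem IX.7.28 in Jacod and Shiryaev \cite{js}). Koike \cite{k1,k2} avoids blocks. He rearranges the estimation error into a martingale and verifies the conditions of Jacod's theorem on its brackets and jumps. His results allow far more general sampling schemes, but they impose continuity conditions on the coefficients and do not include the estimated random weights needed here.

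Neither construction is necessary for the present problem. To see why, take $X=\sigma W$ with constant $\sigma$. The normalised error of the pre-averaging estimator is then essentially $(\sigma^2,\sigma,1)L^n$, where the three-dimensional process $L^n$ is built from $W$ and the noise alone. Increments of $L^n$ that lie more than one window apart are independent. Hence any continuous limit has independent increments, and it is Gaussian by a classical theorem of L\'evy. The general case reduces to this one through a single inequality: integrating conditionally centred variables that look ahead by at most $\delta$ gains a factor $\sqrt\delta$. Since a window has length $\delta\asymp n^{-1/2}$, this factor cancels the normalisation $n^{1/4}$. The inequality gives tightness, allows random weights, and removes every centred error that tends to zero, however slowly. What remains is to compute a conditional mean in one window.

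The purpose of this paper is to carry out this argument in full. Sections \ref{s2} and \ref{s3} recall the testing problem and give the assumptions. Section \ref{s4} states the theorem, explains a necessary correction to its published wording, and names the sources of the ideas used. The proof is in the Appendix.

\section{Parametric hypotheses for the volatility}\label{s2}

Let $W$ be a Brownian motion on a filtered space $(\Omega,\F,(\F_t)_{t\ge0},P)$ satisfying the usual conditions, and let
\[
X_t=X_0+\int_0^t a_s\dd s+\int_0^t\sigma_s\dd W_s .
\]
Given known functions $h=(\sigma_1^2,\dots,\sigma_d^2)^T$ on $[0,1]\times\mathbb R$, write $h_s=h(s,X_s)$. The null hypothesis is that $\sigma_s^2=\theta^Th_s$ for some $\theta\in\mathbb R^d$ and almost all $s\in[0,1]$. Put
\[
B_t^0=\int_0^t\sigma_s^2\dd s,\qquad B_t=\int_0^th_s\dd s,\qquad
C=\int_0^1h_s\sigma_s^2\dd s,\qquad D=\int_0^1h_sh_s^T\dd s .
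\]
The projection of $\sigma^2$ in $L^2[0,1]$ onto the span of the components of $(h_s)$ is $h_s^TD^{-1}C$. The hypothesis therefore says that the integrated residual
\[
N_t=B_t^0-B_t^TD^{-1}C
\]
vanishes identically (see \cite{dp}). We do not assume below that the hypothesis holds. The companion problem in \cite{vd}, where $\sigma$ rather than $\sigma^2$ is linear in $\theta$, uses a different statistic and is not treated here.

\section{Assumptions and notation}\label{s3}

The data are $Z_{i/n}=X_{i/n}+U_{i/n}$, $i=0,\dots,n$. The noise $U$ is defined on a product extension of $\Omega$, as in \cite{jlmpv,vd}. We assume the following.
\begin{itemize}
\item[(A1)] The processes $a$ and $\sigma$ are predictable and locally bounded.
\item[(A2)] The variables $U_t$ are i.i.d.\ and independent of $\F$, with mean zero, variance $\omega^2$ and finite moments of all orders.
\item[(A3)] The function $h$ is continuously differentiable, and $D$ is almost surely invertible.
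\end{itemize}
These conditions are implied by those of \cite{vd}. There the noise has a compactly supported density, $h$ is $C^2$, $E|\det D|^{-\beta}<\infty$ for some $\beta>0$, and $\sigma$ is c\`adl\`ag. A c\`adl\`ag adapted $\sigma$ satisfies (A1) once it is replaced by its left limits, which changes none of the integrals.

The tuning parameters are the same as in \cite{vd}. The integers $m=m_n$ satisfy
\begin{equation}\label{kappa}
m/\sqrt n=\kappa+o(n^{-1/4}),\qquad\kappa>0 .
\end{equation}
The weight function $g\not\equiv0$ is continuous on $\mathbb R$, zero outside $(0,1)$, and piecewise $C^1$ with piecewise Lipschitz derivative. Let $g_j=g(j/m)$, $g_j'=g_j-g_{j+1}$, and
\begin{gather*}
\phi_1(s)=\int_s^1g'(u)g'(u-s)\dd u,\qquad \phi_2(s)=\int_s^1g(u)g(u-s)\dd u,\\
\psi_i=\phi_i(0),\qquad \Phi_{ij}=\int_0^1\phi_i(s)\phi_j(s)\dd s .
\end{gather*}
With $\Delta_iV=V_{i/n}-V_{(i-1)/n}$, the pre-averaged increments of a process $V$ and the local estimator of the price are
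\[
\overline V_k=\sum_{j=1}^mg_j\Delta_{k+j}V,\qquad \hat X_k=\frac1m\sum_{j=1}^mZ_{(k+j)/n}.
\]

Random elements $G_n$ converge \emph{stably} to $G$, defined on an extension of $\Omega$, if $E[F\varphi(G_n)]\to E[F\varphi(G)]$ for every bounded $\F$-measurable $F$ and every bounded continuous (equivalently, bounded Lipschitz) $\varphi$. This implies weak convergence. It also implies that $(G_n,H)\to(G,H)$ stably for each $\F$-measurable $H$ with values in a Polish space (see Aldous and Eagleson \cite{ae} or \cite{js}).

\section{The test process under microstructure noise}\label{s4}

The estimators of \cite{vd} are
\[
\hat\sigma_k^2=\frac{\sqrt n}{\kappa\psi_2}\Big(\overline Z_k^2-\frac{\psi_1}{\kappa\sqrt n}\,\hat\omega^2\Big),\qquad
\hat\omega^2=\frac1{2n}\sum_{i=1}^n(\Delta_iZ)^2,\qquad \hat h_k=h(k/n,\hat X_k),
\]
\[
\hat B_t^0=\frac1n\sum_{k=1}^{\lfloor nt\rfloor-m}\hat\sigma_k^2,\quad
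\hat B_t=\frac1n\sum_{k=1}^{\lfloor nt\rfloor-m}\hat h_k,\quad
\hat C=\frac1n\sum_{k=1}^{n-m}\hat h_k\hat\sigma_k^2,\quad
\hat D=\frac1n\sum_{k=1}^{n-m}\hat h_k\hat h_k^T .
\]
The test process is $\hat N_t=\hat B_t^0-\hat B_t^T\hat D^{-1}\hat C$, defined arbitrarily when $\hat D$ is singular.

\begin{theorem}\label{main}
Under the assumptions of Section \ref{s3}, the process $A_n(t)=n^{1/4}(\hat N_t-N_t)$ converges stably in $D[0,1]$ to
\[
A(t)=\int_0^t\gamma_s\dd W_s'-B_t^TD^{-1}\int_0^1\gamma_sh_s\dd W_s',
\]
where $W'$ is a Brownian motion independent of $\F$ and
\[
\gamma_s^2=\frac4{\psi_2^2}\Big(\Phi_{22}\kappa\sigma_s^4+2\Phi_{12}\frac{\sigma_s^2\omega^2}{\kappa}+\Phi_{11}\frac{\omega^4}{\kappa^3}\Big).
\]
Thus, given $\F$, the limit is a centred Gaussian process. With $\ell_t(s)=1_{\{s\le t\}}-B_t^TD^{-1}h_s$ and $V$ uniform on $[0,1]$ and independent of $\F$, its covariance is
\begin{equation}\label{cov}
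E[A(t)A(t')\mid\F]=\int_0^1\gamma_s^2\ell_t(s)\ell_{t'}(s)\dd s
=E[\gamma_V\ell_t(V)\cdot\gamma_V\ell_{t'}(V)\mid\F].
\end{equation}
\end{theorem}

The wording differs from that of \cite{vd} in one respect. There the conditional finite dimensional distributions of $A$ are said to be those of $\gamma_V\ell_t(V)-\int_0^1\gamma_s\ell_t(s)\dd s$. This cannot hold literally, since these variables are bounded given $\F$. Read as a statement about covariances, it subtracts $\int_0^1\gamma_s\ell_t(s)\dd s\int_0^1\gamma_s\ell_{t'}(s)\dd s$ from \eqref{cov}. Now $\int_0^1\gamma_s\ell_t(s)\dd s$ is the integral over $[0,t]$ of the residual of $\gamma$ after projection onto the components of $(h_s)$. It vanishes under the hypothesis of constant volatility, but not in general. For instance, if $d=1$, $\sigma_s^2=h_s=1+s$ and $\omega>0$, then $\gamma$ is not a multiple of $h$, because $\Phi_{11}>0$. So the centring has to be dropped. The limit in Theorem \ref{main} is the one that \cite{vd} actually derives and uses: it is the limit given by Theorem~4 there, and its variance is the quantity $s_t^2$ by which their tests are standardised.

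Several ingredients of the proof are classical. Identifying a limit through asymptotically independent increments goes back to Ros\'en \cite{ros} and Billingsley \cite[Section 19]{bil}. Lemma \ref{max} is an integral form of the usual splitting of an $m$-dependent sum along arithmetic progressions. For the passage from unweighted to randomly weighted stable limits, compare Rootz\'en \cite{roo} and Corcuera \emph{et al.} \cite{cnp}. Freezing the coefficients and using the vanishing of odd Gaussian moments is standard (see Barndorff-Nielsen \emph{et al.} \cite{bgjps}), and the fact that shifted squared weights add up to a constant is used in \cite{jlmpv,vd}. The contribution here is to combine these devices so that the blocks, the martingale rearrangement and Jacod's theorem can all be dropped.

\appendix
\section*{Appendix: Proof of Theorem \ref{main}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

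Besides elementary stochastic calculus, we use three textbook facts (see Kallenberg \cite{kal}, Theorem 26.12, Corollary 16.9 and Theorem 13.4). The letter $K$ denotes constants that do not depend on $n$ or on time.
\begin{itemize}
\item \emph{Burkholder's inequality.} For $p\ge2$ and a martingale $M$ with $M_0=0$, we have $\|\sup_t|M_t|\|_p\le K_p\|[M]_\infty^{1/2}\|_p$. In particular, martingale differences $\xi_j$ satisfy $\|\max_l|\sum_{j\le l}\xi_j|\|_p^2\le K_p^2\sum_j\|\xi_j\|_p^2$.
\item \emph{Kolmogorov's criterion.} Continuous processes with $G^n_0=0$ and $E|G^n_{t'}-G^n_t|^4\le K|t'-t|^2$ are tight in $C[0,1]$.
\item \emph{L\'evy's theorem.} A continuous vector-valued process that starts at zero and has independent increments is Gaussian.
\end{itemize}

All four estimators in $\hat N$ are covered by the following result, from which Theorem \ref{main} is deduced at the end.

\begin{theorem}\label{aux}
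Let $f$ be a vector-valued $C^1$ function on $[0,1]\times\mathbb R$, and put $f_s=f(s,X_s)$ and $\hat f_k=f(k/n,\hat X_k)$. Then
\begin{align}
n^{1/4}\Big(\frac1n\sum_{k=1}^{\lfloor nt\rfloor-m}\hat f_k-\int_0^tf_s\dd s\Big)&\to0
&&\text{uniformly in probability},\label{aux1}\\
n^{1/4}\Big(\frac1n\sum_{k=1}^{\lfloor nt\rfloor-m}\hat f_k\hat\sigma_k^2-\int_0^tf_s\sigma_s^2\dd s\Big)&\to\int_0^tf_s\gamma_s\dd W_s'
&&\text{stably in }D[0,1].\label{aux2}
\end{align}
\end{theorem}

\paragraph{Localisation.}
In proving Theorem \ref{aux} we may assume that $a$, $\sigma$ and $X$ are bounded. Indeed, truncating $X_0$ and setting $a=\sigma=0$ after a suitable stopping time changes the processes on $[0,1]$ only on an event of arbitrarily small probability. Let $\hat U_k$ and $\hat W_k$ be defined like $\hat X_k$, with $U$ and $W$ in place of $Z$. By Burkholder's inequality $E\max_k|\hat U_k|^8\le Knm^{-4}\to0$, so with probability tending to one all $\hat X_k$ lie in a fixed compact interval. We may therefore also assume that $f$ has compact support.

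\paragraph{The weights.}
Summation by parts and the Lipschitz continuity of $g$ give
\begin{equation}\label{parts}
\overline V_k=\sum_{j=0}^{m-1}g_j'V_{(k+j)/n},\qquad \sum_jg_j'=0,\qquad |g_j'|\le K/m .
\end{equation}
Riemann sums of piecewise Lipschitz functions have error $O(1/m)$. Hence, uniformly in $0\le l\le m$,
\begin{equation}\label{rho}
\begin{aligned}
\rho_W(l)&:=E[\overline W_k\overline W_{k+l}]=\frac1n\sum_jg_jg_{j-l}=\frac mn\big(\phi_2(l/m)+O(1/m)\big),\\
\rho_U(l)&:=E[\overline U_k\overline U_{k+l}]=\omega^2\sum_jg_j'g_{j-l}'=\frac{\omega^2}m\big(\phi_1(l/m)+O(1/m)\big).
\end{aligned}
\end{equation}
We write
\[
\eps=n^{-1/4},\qquad \delta=(m+1)/n,\qquad q=\rho_W(0).
\]
Both $\delta$ and $q$ are of exact order $\eps^2$ for large $n$.

\paragraph{Windows.}
To a time $s\in(0,1]$ we attach the index $k=\lceil ns\rceil$ and the window $I=[s,(k+m)/n]\subset[s,s+\delta)$, and we usually omit the subscript $k$. Let
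\[
\G_s=\F_s\vee\sigma(U_{i/n}:i/n<s),\qquad E_s=E[\,\cdot\mid\G_s].
\]
The noise from time $s$ on and the increments of $W$ after $s$ are independent of each other and jointly independent of $\G_s$. The first lemma is the inequality announced in the introduction.

\begin{lemma}\label{max}
Let $p\ge2$, and let $(\xi_s)_{0<s\le1}$ be a measurable process, bounded in $L^p$, such that $\xi_s$ is $\G_{s+\delta}$-measurable and $E_s\xi_s=0$. Then
\[
\Big\|\sup_{t\le1}\Big|\frac1\eps\int_0^t\xi_s\dd s\Big|\Big\|_p^2\le K\int_0^1\|\xi_s\|_p^2\dd s .
\]
\end{lemma}

\begin{proof}
Put $\xi_s=0$ for $s>1$. For each $u\in(0,\delta]$ the variables $\xi_{u+j\delta}$, $j\ge0$, are martingale differences, and
\[
\sup_t\Big|\int_0^t\xi_s\dd s\Big|\le\int_0^\delta\max_l\Big|\sum_{j=0}^l\xi_{u+j\delta}\Big|\dd u .
\]
By the inequalities of Minkowski, Burkholder and Cauchy--Schwarz, the $L^p$ norm of the right side is at most
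\[
K\int_0^\delta\Big(\sum_j\|\xi_{u+j\delta}\|_p^2\Big)^{1/2}\dd u\le K\sqrt\delta\Big(\int_0^1\|\xi_s\|_p^2\dd s\Big)^{1/2}.\qedhere
\]
\end{proof}

The Gaussian limit comes from a process that involves only $W$ and $U$. Define
\[
e_s=\frac1q\Big(\overline W^2-q,\ \ 2\overline W\,\overline U,\ \ \overline U^2-\rho_U(0)\Big)^T,\qquad
L_t^n=\frac1\eps\int_0^te_s\dd s,
\]
with $e_s=0$ if $k>n-m$. The vector $e_s$ is centred, $\G_{s+\delta}$-measurable and independent of $\G_s$. By \eqref{parts} and Burkholder's inequality it is bounded in every $L^p$, uniformly in $n$ and $s$.

\begin{lemma}\label{clt}
Let $L$ be a three-dimensional Brownian motion, independent of $\F$, with covariance matrix
\[
\Lambda=\frac4{\psi_2^2}\diag\Big(\kappa\Phi_{22},\ \frac{2\omega^2\Phi_{12}}\kappa,\ \frac{\omega^4\Phi_{11}}{\kappa^3}\Big).
\]
For every bounded $(\F_t)$-predictable matrix-valued process $\Theta$ with three columns, $\int_0^\cdot\Theta_s\dd L_s^n\to\int_0^\cdot\Theta_s\dd L_s$ stably in $C[0,1]$.
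\end{lemma}

\begin{proof}
Lemma \ref{max}, applied to $e_s1_{(t,t']}(s)$, gives $E|L_{t'}^n-L_t^n|^4\le K|t'-t|^2$. So $(W,L^n)$ is tight in $C[0,1]$, and its first two moments converge along any weakly convergent subsequence. The increment of $(W,L^n)$ over $[t,t']$ is $\G_{t'+\delta}$-measurable and independent of $\G_t$. As $\delta\to0$, any limit process has independent increments over disjoint closed intervals, and by continuity also over adjacent ones. By L\'evy's theorem it is Gaussian. It is centred, so its law is determined by its covariance matrix at each time $t$.

Since $W$ is symmetric and $U$ is centred and independent of $W$, we have $E[W_te_s]=0$ and, for $0\le l\le m$ and $k+l\le n-m$,
\[
\Cov(e_{k/n},e_{(k+l)/n})=q^{-2}\diag\big(2\rho_W(l)^2,\ 4\rho_W(l)\rho_U(l),\ 2\rho_U(l)^2+O(m^{-3})\big)=:\Gamma_l .
\]
The $O(m^{-3})$ term is the fourth cumulant $(EU_0^4-3\omega^4)\sum_j(g_j'g_{j-l}')^2$. Larger lags contribute nothing, so \eqref{rho} yields
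\[
\Cov(L_t^n)=\frac t{\sqrt n}\sum_{|l|\le m}\Gamma_{|l|}+o(1)
\to\frac{2\kappa t}{\psi_2^2}\int_0^1\diag\Big(2\phi_2^2,\ \frac{4\omega^2\phi_1\phi_2}{\kappa^2},\ \frac{2\omega^4\phi_1^2}{\kappa^4}\Big)(u)\dd u=t\Lambda .
\]
In particular $\Lambda$ is nonnegative definite, and $(W,L^n)\to(W,L)$ weakly.

Thus, for bounded continuous $\varphi$, we have $E[F\varphi(L^n)]\to E[F]E[\varphi(L)]$ whenever $F$ is a bounded continuous function of $(W_t)_{t\le1}$. By $L^1$ approximation the same holds for bounded measurable functions of this path. A general bounded $\F$-measurable $F$ may be replaced by its conditional expectation given the path, because $L^n$ is a function of the path and of $U$, and $U$ is independent of $\F$. So $L^n\to L$ stably.

By continuous mapping, the lemma follows for step processes $\Theta'=\sum_i\theta_i1_{(t_i,t_{i+1}]}$ with bounded $\F_{t_i}$-measurable $\theta_i$. These are dense among the predictable processes in $L^2(\mathrm ds\otimes P)$. Moreover, Lemma \ref{max} gives
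\[
E\sup_t\Big|\int_0^t(\Theta_s-\Theta_s')\dd L_s^n\Big|^2\le K\,E\int_0^1|\Theta_s-\Theta_s'|^2\dd s
\]
uniformly in $n$, and Doob's inequality gives the same bound for $L$. The general case follows.
\end{proof}

It remains to compare the statistics with $e_s$ in a single window. For $k\le n-m$, let $\mu=\mu_k$ be the probability measure with density $g_j^2/q$ on $((k+j-1)/n,(k+j)/n]$, $j=1,\dots,m$. Put $v=v_k=(\overline Z^2-\rho_U(0))/q$, and define the local errors
\[
Y_s^0=\hat f-\int f_u\,\mu(\mathrm du),\qquad Y_s=\hat fv-\int f_u\sigma_u^2\,\mu(\mathrm du).
\]
For $k>n-m$ we set $Y_s^0=Y_s=0$.

For random variables $\xi$ depending on $n$ and $s$, write $\xi=O_*(\eps^j)$ if, for every $p<\infty$, the quantity $\eps^{-j}\|\xi\|_p$ is bounded uniformly in $n$ and $s$. Write $\xi=o_*(\eps^j)$ if in addition it tends to zero for almost every fixed $s$. These orders are preserved by $E_s$, and by H\"older's inequality they multiply in the usual way.

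\begin{lemma}\label{local}
With $\Theta_s=f_s\,(\sigma_s^2,\sigma_s,1)$ we have
\[
Y_s^0=o_*(1),\qquad Y_s=\Theta_se_s+o_*(1),\qquad E_sY_s^0=o_*(\eps),\qquad E_sY_s=o_*(\eps).
\]
\end{lemma}

\begin{proof}
We may suppose $k\le n-m$. Lebesgue's differentiation theorem, applied to each path, together with Fubini's theorem and bounded convergence, shows that
\[
\eta:=\frac1\delta\int_I\big(|a_u-a_s|+|\sigma_u-\sigma_s|\big)\dd u=o_*(1).
\]
Since $\int_I(\sigma_u-\sigma_s)^2\dd u\le K\delta\eta$ and the drift contributes at most $K\delta$, Burkholder's inequality gives
\[
\sup_{u\in I}|X_u-X_s-\sigma_s(W_u-W_s)|=o_*(\eps).
\]
Put $z=\sigma_s\overline W+\overline U$ and $y=\sigma_s(\hat W-W_s)+\hat U$. Both are $O_*(\eps)$, and $E_sz=E_sy=0$. The last display and \eqref{parts} imply $\overline Z=z+o_*(\eps)$ and $\hat X=X_s+y+o_*(\eps)$. In particular,
\begin{equation}\label{v}
v=\frac{z^2-\rho_U(0)}q+o_*(1)=\sigma_s^2+(\sigma_s^2,\sigma_s,1)e_s+o_*(1).
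\end{equation}
The function $f$ is Lipschitz in time, and $\partial_xf$ is bounded and uniformly continuous. With $f_s'=\partial_xf(s,X_s)$, Taylor's formula therefore gives
\begin{equation}\label{taylor}
\hat f-f_s=f_s'y+o_*(\eps),\qquad \sup_{u\in I}|f_u-f_s-f_s'\sigma_s(W_u-W_s)|=o_*(\eps).
\end{equation}
The linear terms are $O_*(\eps)$ and conditionally centred, which proves both claims on $Y_s^0$.

The density of $\mu$ is at most $K/\delta$, so $\int|\sigma_u^2-\sigma_s^2|\,\mu(\mathrm du)\le K\eta=o_*(1)$. Inserting this, \eqref{v} and \eqref{taylor} into the definition of $Y_s$, we obtain
\begin{equation}\label{exp}
Y_s=f_s\Big(v-\int\sigma_u^2\,\mu(\mathrm du)\Big)+f_s'\,\frac{y\,(z^2-\rho_U(0))}q-f_s'\sigma_s^3\int(W_u-W_s)\,\mu(\mathrm du)+o_*(\eps).
\end{equation}
The first term is $\Theta_se_s+o_*(1)$ by \eqref{v}, and the others are $O_*(\eps)$. It remains to show that each of the three terms has conditional mean $o_*(\eps)$.

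The third term has conditional mean zero. For the second, recall that $E_sy=0$, that third moments of centred Gaussian vectors vanish, and that $U$ is centred and independent of $W$. Hence
\[
\frac1qE_s\big[y(z^2-\rho_U(0))\big]=\frac1qE\big[\hat U\,\overline U^2\big]=\frac{E[U_0^3]}{qm}\sum_{j=1}^{m-1}(g_j')^2=O(\eps^2).
\]
For the first term put $J_t=\int_0^ta_u\dd u$. It\^o's isometry and the independence of the noise give
\[
E_s(\overline Z-\overline J)^2=q\,E_s\int\sigma_u^2\,\mu(\mathrm du)+\rho_U(0).
\]
Also $|\overline J/q-b_na_s|\le K\eta$, where the constants $b_n=\sum_jg_j/\sum_jg_j^2$ are bounded. Consequently
\[
E_s\Big[v-\int\sigma_u^2\,\mu(\mathrm du)\Big]=E_s\Big[\frac{\overline J}q\,(2\overline Z-\overline J)\Big]=2b_na_sE_sz+o_*(\eps)=o_*(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{aux}]
Let $r_s=Y_s-\Theta_se_s$. On each interval $((k-1)/n,k/n]$ we have $E_sr_s=E[Y_{k/n}\mid\F_s]$, and we take a c\`adl\`ag, hence measurable, version of this martingale. Applying Lemma \ref{max} to $r_s-E_sr_s$, and then Lemma \ref{local} and dominated convergence, we get
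\[
\Big\|\sup_t\Big|\frac1\eps\int_0^tr_s\dd s\Big|\Big\|_2\le K\Big(\int_0^1\|r_s\|_2^2\dd s\Big)^{1/2}+\frac1\eps\int_0^1\|E_sr_s\|_2\dd s\to0 .
\]
The same argument applies to $r_s=Y_s^0$. Together with Lemma \ref{clt}, this shows that
\begin{equation}\label{lim}
\frac1\eps\int_0^\cdot Y_s^0\dd s\to0\ \text{ in probability},\qquad
\frac1\eps\int_0^\cdot Y_s\dd s\to\int_0^\cdot\Theta_s\dd L_s\ \text{ stably},
\end{equation}
both in $C[0,1]$. Given $\F$, the last process is centred Gaussian with independent increments, and $\Theta_s\Lambda\Theta_s^T=\gamma_s^2f_sf_s^T$. So it has the same conditional law as $\int_0^\cdot f_s\gamma_s\dd W_s'$.

We now return to the sums. Put $t_n=(\lfloor nt\rfloor-m)^+/n$. As $|t_n-t|\le\delta$, tightness in $C[0,1]$ shows that replacing the upper limit $t$ by $t_n$ on the left sides of \eqref{lim} causes a uniform error $o_P(1)$. Since $\sum_jg_j^2=nq$, the measure $n^{-1}\sum_{k=1}^{nt_n}\mu_k$ has a density with values in $[0,1]$ that equals one on $(\delta,t-\delta]$ and zero outside $[0,t]$. Thus, uniformly in $t$,
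\begin{align*}
\int_0^{t_n}Y_s^0\dd s&=\frac1n\sum_{k=1}^{nt_n}\hat f_k-\int_0^tf_s\dd s+O(\delta),\\
\int_0^{t_n}Y_s\dd s&=\frac1n\sum_{k=1}^{nt_n}\hat f_kv_k-\int_0^tf_s\sigma_s^2\dd s+O(\delta).
\end{align*}
This proves \eqref{aux1}, and it proves \eqref{aux2} with $v_k$ in place of $\hat\sigma_k^2$.

Finally, $\hat\omega^2=\omega^2+O_P(n^{-1/2})$, because the variables $(\Delta_iU)^2$ are $1$-dependent with mean $2\omega^2$ and $\|\Delta_iX\|_2\le Kn^{-1/2}$. By \eqref{kappa} and \eqref{rho},
\[
\hat\sigma_k^2=\frac{\sqrt n\,q}{\kappa\psi_2}\,v_k+\frac{\sqrt n\,\rho_U(0)-\psi_1\hat\omega^2/\kappa}{\kappa\psi_2}=(1+o(\eps))\,v_k+o_P(\eps),
\]
with error terms that do not depend on $k$. Since $f$ is bounded and $E|v_k|\le K$, we obtain \eqref{aux2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply \eqref{aux1} to $h$ and to the entries of $hh^T$. This gives $\sup_t|\hat B_t-B_t|=o_P(\eps)$ and $\hat D-D=o_P(\eps)$. As $D$ is almost surely invertible, $\hat D$ is invertible with probability tending to one, and $\hat D^{-1}-D^{-1}=\hat D^{-1}(D-\hat D)D^{-1}=o_P(\eps)$. By \eqref{aux2} with $f=(1,h^T)^T$,
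\[
n^{1/4}\big(\hat B^0-B^0,\ \hat C-C\big)\to\Big(\int_0^\cdot\gamma_s\dd W_s',\ \int_0^1\gamma_sh_s\dd W_s'\Big)\quad\text{stably}.
\]
Therefore, uniformly in $t$,
\[
A_n(t)=n^{1/4}(\hat B_t^0-B_t^0)-B_t^TD^{-1}\,n^{1/4}(\hat C-C)+o_P(1).
\]
The process $(B_t^TD^{-1})_t$ is continuous and $\F$-measurable, so the continuous mapping theorem yields $A_n\to A$ stably in $D[0,1]$. Given $\F$, the variable $A(t)$ is the Wiener integral of $\gamma_s\ell_t(s)$ with respect to $W'$. Hence $A$ is conditionally centred Gaussian with covariance \eqref{cov}.
\end{proof}

\end{document}
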